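\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Rd{\mathcal{R}}
\def\T{\mathcal{T}}
\def\md{\boldsymbol{\tau}}
\def\one{\mathbf{1}}
\def\wto{\rightharpoonup}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\mex}{$\hfill\circ$}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{as}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\begin{document}
\title{Time-Delay Systems with Nonconstant Discrete Delays:\\
When Forward Completeness Implies Bounded Reachability Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

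\begin{abstract}
A forward complete system has solutions for all future times, but need not have bounded reachability sets. For locally Lipschitz time-invariant systems with constant discrete delays, the two properties are known to coincide once bounded measurable initial conditions are admitted. This paper asks for which time-varying discrete delays they coincide for all locally Lipschitz, possibly time-varying, dynamics. Necessary and sufficient conditions are given, for systems with and without inputs, within a class of bounded measurable delays that contains all those with piecewise monotone delayed arguments. For absolutely continuous delays with derivative less than one and systems with inputs, the condition is that no two delays ever merge and no delay returns to zero. A three-dimensional polynomial counterexample with two crossing delays is exhibited. For periodic delays in the class, the condition for systems without inputs also decides whether global asymptotic stability of periodic systems is always uniform.
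\end{abstract}

\section{Introduction}

\subsection{Time-delay Systems with Nonconstant Delays}

A system is forward complete (FC) if none of its solutions escapes in finite time. It has bounded reachability sets (BRS) if, in addition, the solutions generated by bounded sets of initial conditions and inputs admit a common bound on each compact time interval. FC can be checked one solution at a time, whereas BRS is the property that enters the characterizations of uniform asymptotic stability and input-to-state stability \cite{KPCW,MW,CKPW}. For locally Lipschitz ordinary differential equations with inputs, the two are equivalent \cite{LSW}.

The systems studied here have the form
\begin{align}
  \label{eq:intro}
  \dot x(t) = f\big(t,x(t),x(t-\tau_1(t)),\ldots,x(t-\tau_\ell(t)),u(t)\big),
\end{align}
where $u$ is an input and the delays $\tau_i$ are bounded functions of time. Delays of this kind model variable transport times, communication networks and sampling \cite{Fri}.

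Much is known when the delays are constant. Mancilla-Aguilar and Haimovich \cite{MH} showed that FC for continuous initial conditions does not imply BRS, and that global asymptotic stability need not be uniform; see also \cite{CWMB}. Brivadis, Chaillet, Mironchenko and Wirth \cite{BCMW} recovered both implications for time-invariant $f$ by admitting essentially bounded initial conditions. Their proof, which builds on \cite{MH}, treats the delayed states as independent inputs of an ordinary differential equation. Haimovich and Mancilla-Aguilar \cite{HM} proved that FC implies BRS for time-varying systems without inputs having constant discrete delays and distributed delays. They require weak-* continuity properties, which they verify for a class of dynamics affine in the discretely delayed states. They point out that the strategy of \cite{BCMW} does not cover time-varying systems, and ask how far their hypotheses can be weakened and whether other concepts could replace them. Lyapunov characterizations of BRS and of related properties are given in \cite{Mir,BM}, but these do not decide whether FC suffices.

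Nonconstant delays bring a new difficulty. One portion of the past may be read several times, through different delays, arbitrarily close to an escape time. The delayed states are then not independent inputs on any interval ending at that time. The coupling among shifted copies of a function is familiar from the relaxation of optimal control problems on compact intervals \cite{RWZ,Ste}. Here it has to be understood on the noncompact interval of existence of an escaping solution.

The contributions of this paper are as follows. First, two obstructions are identified, called collapse and echo, which depend on the delays alone. Suppose that the delayed arguments $t-\tau_i(t)$ are injective or constant on each of countably many measurable pieces. Then FC implies BRS for every locally Lipschitz $f$ if and only if neither obstruction occurs, and there is a similar exact condition for systems without inputs (Theorem~\ref{thm:main}). As in \cite{HM}, FC refers to all initial times and allows discontinuous initial conditions. For absolutely continuous delays with $\dot\tau_i<1$, the first condition says that no two of the functions $0,\tau_1,\ldots,\tau_\ell$ become equal after having been different (Corollary~\ref{cor:merge}). Second, for periodic delays in the same class and periodic systems without inputs, the exact condition for global asymptotic stability to be always uniform is obtained (Corollary~\ref{cor:gas}). Third, for time-invariant $f$ and uncertain measurable delays ranging over a nondegenerate interval, FC for continuous initial conditions is shown to guarantee BRS exactly when the interval excludes zero (Theorem~\ref{thm:ti}). Distributed delays are not treated.

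Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:system} describes the systems and defines the two obstructions. Section~\ref{sec:main} contains the characterizations and their consequences, and Section~\ref{sec:conclusions} concludes. Three proofs are deferred to the appendix.

\subsection{Notation}
\label{sec:notation}

For a vector $\xi$, $|\xi|$ is its infinity norm, and for a function $\phi$, $\|\phi\|_\infty$ is the pointwise supremum of $|\phi|$. For $A\subset\R$, $|A|$ is its Lebesgue measure and $\one_A$ its indicator; $A$ is null if $|A|=0$. Also, $\N=\{1,2,\ldots\}$, $a\vee b=\max\{a,b\}$ and $\sat(s)=\min\{1,s\vee0\}$. A map is piecewise injective if its domain is a countable union of Borel sets on which it is injective. Weak-* convergence in $L^\infty$ is written $\wto$. Every finite atomless Borel measure $\nu$ on $\R$ admits a \emph{Rademacher sequence}, i.e.\ a sequence of Borel functions with values $\pm1$ that converges weakly-* to zero in $L^\infty(\nu)$.

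Two facts on Borel subsets of Polish spaces are used. An injective Borel map sends Borel sets to Borel sets, and hence has a Borel inverse (Lusin--Souslin, \cite[Theorem~15.1]{Kec}). If $\mathcal B\subset\R\times Y$ is Borel, then its projection $A$ on $\R$ is Lebesgue measurable and some Lebesgue measurable map $A\to Y$ has its graph in $\mathcal B$ (Jankov--von Neumann, \cite[Theorems~18.1 and~21.10]{Kec}).

\section{System and Delays}
\label{sec:system}

Section~\ref{sec:sys} specifies the systems and their initial conditions. Section~\ref{sec:delays} introduces the relevant properties of the delays, and Section~\ref{sec:exa} illustrates their effect on an explicit system.

\subsection{Time-delay Systems}
\label{sec:sys}

Let $\tau_1,\ldots,\tau_\ell:\R_{\ge0}\to[0,\md]$ be Borel functions. Put $h_i(t)=t-\tau_i(t)$ and abbreviate $(x(h_1(t)),\ldots,x(h_\ell(t)))$ to $x(h(t))$. System~\eqref{eq:intro} becomes
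\begin{align}
  \label{eq:sys}
  \dot x(t)=f\big(t,x(t),x(h(t)),u(t)\big),\quad t\ge t_0\ge0,\qquad x=\phi\ \text{ on }[t_0-\md,t_0].
\end{align}
The initial condition $\phi$ is a bounded Borel function with values in $\R^n$, and the input $u$ is a locally bounded Borel function with values in $\R^m$. Systems without inputs correspond to $m=0$. The following is required of every system in this paper.

\begin{as}
  \label{as:f}
  The function $f(t,\xi,v,\mu)$ is Borel in $t$ and continuous in $(\xi,v,\mu)\in\R^n\times\R^{\ell n}\times\R^m$. For every $R>0$ there is $L(R)>0$ such that, on the set where $t,|\xi|,|v|,|\mu|\le R$, the function $f$ is bounded by $L(R)$ and is $L(R)$-Lipschitz in $(\xi,v)$.
\end{as}

The usual contraction argument, as in \cite[Section~II-B]{HM}, yields a unique maximal solution, locally absolutely continuous from $t_0$ on. This solution is unbounded if its interval of existence is bounded.

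\begin{defin}
  System~\eqref{eq:sys} is FC if, for all $t_0$, $\phi$ and $u$, the solution exists on $[t_0,\infty)$. It has BRS if it is FC and, for all $0\le t_0<T$ and $R>0$,
  \begin{align}
    \label{eq:brs}
    \sup\big\{|x(t)| : t\in[t_0,T],\ \|\phi\|_\infty\le R,\ \|u\|_\infty\le R\big\}<\infty .
  \end{align}
\end{defin}

If the preimages of null sets under each $h_i$ are null, then the solution depends only on $\phi(t_0)$ and on the class of $\phi$ in $L^\infty$. In that case these are the notions on $\R^n\times L^\infty$ employed in \cite{BCMW,HM}. Pointwise defined initial conditions are used here in order to include sampling as well. As in those works, enlarging the set of initial conditions has no effect on BRS.

\begin{prop}
  \label{prop:cont}
  If all solutions with continuous initial conditions exist for all future times and \eqref{eq:brs} always holds with $\phi$ restricted to be continuous, then \eqref{eq:sys} has BRS.
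\end{prop}
\begin{proof}
  Fix $t_0$, $T$ and $R$, and let $M$ be the restricted supremum. Let $x$ be a maximal solution with $\|\phi\|_\infty,\|u\|_\infty\le R$. Let $\nu$ be the sum of the unit mass at $t_0$ and of the images of Lebesgue measure on $[t_0,T]$ under the $h_i$, restricted to $[t_0-\md,t_0]$. There are continuous $\phi^k$, bounded by $R$, that converge to $\phi$ in $L^1(\nu)$. The corresponding solutions $x^k$ with input $u$ are bounded by $M$ on $[t_0,T]$. On each $[t_0,T']\subset[t_0,T]$ where $x$ exists, Gronwall's inequality gives $|x^k-x|\le C\int|\phi^k-\phi|\,d\nu$, with $C$ independent of $k$. Hence $|x|\le M$ there, and $x$ exists on all of $[t_0,T]$.
\end{proof}

\subsection{Collapse and Echo}
\label{sec:delays}

The next assumption is imposed only where it is stated.

\begin{as}
  \label{as:h}
  Up to a null set, $\R_{\ge0}$ is a countable union of Borel sets on each of which every $h_i$ is injective or constant.
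\end{as}

It can be checked for each delay separately. It holds if $h_i$ is piecewise monotone, continuous or not. It also holds if $\tau_i$ is differentiable with $\dot\tau_i\ne1$ almost everywhere, because the points where $h_i$ has a nonzero derivative split into countably many measurable sets on which $h_i$ is injective.

An instant $s$ is \emph{held} if $|h_i^{-1}(s)|>0$ for some $i$. The set $S$ of held instants is countable. The instants \emph{scanned} at time $t$ are the elements of
\begin{align*}
  \Rd(t):=\{h_1(t),\ldots,h_\ell(t)\}\setminus\big(S\cup\{t\}\big).
\end{align*}
Two times $t,t'$ are \emph{linked} if $\Rd(t)\cap\Rd(t')\ne\emptyset$. A \emph{chain to $T$} is a sequence in $[0,T)$ that converges to $T$ and whose consecutive terms are linked.

\begin{defin}
  \label{def:critical}
  Let $T>0$.
  \begin{enumerate}[a)]
  \item The delays \emph{collapse} at $T$ if, for every $a\in[0,T)$, the set of $t\in(a,T)$ such that $a<h_i(t)<t$ for some $i$ has positive measure.
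  \item The delays \emph{echo} at $T$ if, for every null set, some chain to $T$ has no term in that set.
  \item The time $T$ is \emph{critical} if the delays collapse or echo at $T$.
  \item The memory is \emph{short} at $T$ if, for every $b<T$, there is $a\in[0,T)$ such that $\Rd(t)\subset(b,T)$ for almost all $t\in(a,T)$.
  \end{enumerate}
\end{defin}

Collapse means that, however close to $T$ the system is started, it reads the past of its own solution before time $T$. An echo allows the system to compare the values at scanned instants, two at a time, all the way up to $T$.

\subsection{Two Crossing Delays}
\label{sec:exa}

\begin{exa}
  \label{exa:cross}
  Let $\tau_1(t)=2$ and $\tau_2(t)=(3-t)\vee1$, which cross at $t=1$. With $v_i(t)=w(t-\tau_i(t))$ and $e=(v_1-v_2)^2+(1-v_1^2)^2$, consider
  \begin{align*}
    \dot w=0,\qquad \dot q=v_1,\qquad \dot z=z^3-\tfrac12z^7\big[(1-t)^2+e+z^2q^2\big].
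  \end{align*}
  This system is FC. Indeed, only $z$ can escape, and only as $t\to1^-$, since $|z|$ decreases when $z^4(1-t)^2>2$. Suppose that it does. The function $r=z^{-2}$ satisfies $\dot r\ge-2+r^{-2}e+r^{-3}q^2$. Integration up to the escape time gives $r(t)\le2(1-t)$, and then shows that $(1-t)^{-2}e+(1-t)^{-3}q^2$ is integrable to the left of $1$. For $\theta\in[1,2]$ and large $k$, put $\psi_k(\theta)=w(-1-2^{-k}\theta)$ and $q_k(\theta)=2^kq(1-2^{-k}\theta)$. At $t=1-2^{-k}\theta$ one has $v_1=\psi_k(\theta)$ and $v_2=\psi_{k-1}(\theta)$. Therefore
  \begin{align*}
    \sum_k\int_1^2\Big(2^k(\psi_k-\psi_{k-1})^2+2^k(1-\psi_k^2)^2+q_k^2\Big)\,d\theta<\infty .
  \end{align*}
  Thus $\psi_k$ converges in $L^2$ to a function with values $\pm1$. But $\psi_k=-q_k'$ and $q_k\to0$ in $L^2$, so the limit is zero, a contradiction.

  The system does not have BRS. Take $t_0=0$, $q=0$ and $z=1$ initially, $w=0$ on $[-1,0]$, and $w(-1-s)=\sgn\sin(2\pi j\log_2s)$ for $s\in(0,2]$, with $j\in\N$. Then $e=0$ almost everywhere on $[0,1]$, and $q\to0$ uniformly there as $j\to\infty$. Consequently $z(t)\to(1-t)^{-1/2}$ for each $t\in[0,1)$. \mex
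\end{exa}

\section{Forward Completeness and Bounded Reachability Sets}
\label{sec:main}

The failure of BRS produces a sequence of solutions whose limit escapes, although this limit need not be a solution. Sections~\ref{sec:sep} and~\ref{sec:escape} show how to assemble a true escaping solution from the sequence when the escape time is not critical. Section~\ref{sec:counter} constructs counterexamples at critical times. The main results follow in Sections~\ref{sec:brs} and~\ref{sec:ti}.

\subsection{Separation of the Past}
\label{sec:sep}

\begin{defin}
  \label{def:sep}
  The delays are \emph{separable} at $T$ if, for every $a\in[0,T)$ and every nondecreasing $W:[a,T)\to\R_{\ge0}$, there are a Borel partition $[a,T)=Z\cup D_1\cup D_2\cup\cdots$ and pairwise disjoint Borel sets $H_1,H_2,\ldots\subset\R$ such that
  \begin{align*}
    \int_ZW\,dt\le1,\qquad \sup D_k<T,\qquad \Rd(t)\subset H_k\ \text{ for all }t\in D_k,\ k\in\N .
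  \end{align*}
\end{defin}

Under this property, the initial condition can be prescribed independently for the times in each $D_k$. It will be derived from the following description of the links, proved in Appendix~\ref{app:links}.

\begin{lem}
  \label{lem:links}
  Let Assumption~\ref{as:h} hold and let $0\le a<T$. There are a Borel set $X\subset[a,T)$ of full measure and countably many Borel injections $\gamma_j$, from Borel subsets of $X$ into $X$, such that:
  \begin{enumerate}[i)]
  \item $t,t'\in X$ are linked if and only if $t'=\gamma_j(t)$ for some $j$;
  \item the preimages of null sets under each $\gamma_j$ are null;
  \item each $h_i$ is piecewise injective on $\{t\in X:h_i(t)\in\Rd(t)\}$.
  \end{enumerate}
\end{lem}

After restricting the $\gamma_j$, any Borel null set may be deleted from $X$. For a Borel set $Y\subset X$, two points belong to the same \emph{component} of $Y$ if they are equal or are joined by a finite sequence of links within $Y$. Let $[A]_Y$ be the union of the components of $Y$ that meet $A\subset Y$. By Lemma~\ref{lem:links}, $[A]_Y$ is Borel if $A$ is Borel, and null if $A$ is null. A component is \emph{confined} if its supremum is less than $T$.

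The absence of chains to $T$ does not by itself say that components are confined, since the paths that approach $T$ might always have to return to earlier times. The next result shows that such paths can be cut at arbitrarily small cost.

\begin{prop}
  \label{prop:sep}
  Let Assumption~\ref{as:h} hold. If the delays do not echo at $T$, then they are separable at $T$.
\end{prop}
\begin{proof}
  Fix $a$ and $W$, and write $\mu(A)=\int_AW\,dt$. Take $X$ from Lemma~\ref{lem:links} and delete a null set, so that $X$ contains no chain to $T$. Let $a=a_0<a_1<\cdots$ tend to $T$, and put $X_k=X\cap[a_k,T)$.

  Call a Borel set $A\subset X_k$ \emph{$k$-removable} if, for every $\varepsilon>0$, there is a Borel set $Z$ with $\mu(Z)<\varepsilon$ such that all components of $X_k\setminus Z$ that meet $A$ are confined. Borel null sets are $k$-removable, by taking $Z=A$. So are countable unions of $k$-removable sets, by taking the union of sets $Z$ with summable measures. Hence there is a $k$-removable set $A_k$ of maximal Lebesgue measure. Every $k$-removable set meets $N_k:=X_k\setminus A_k$ in a null set.

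  \begin{claim}
    \label{clm:rem}
    The set $A=X_k\setminus[N_{k+1}]_{X_k}$ is $k$-removable.
  \end{claim}
  \textit{Proof of Claim~\ref{clm:rem}:} The set $A$ is a union of components of $X_k$, and $A\cap X_{k+1}\subset A_{k+1}$. Given $\varepsilon>0$, there is therefore $Z'$ with $\mu(Z')<\varepsilon/2$ such that all components of $Y=(A\cap X_{k+1})\setminus Z'$ are confined. For $j>k$, let $Y_j=[Y\cap X_j]_Y$, and let $Z_j$ consist of the times in $X_k\setminus X_{k+1}$ that are linked to a time in $Y_j$. These Borel sets decrease with $j$.

  All times in $Y$ that scan a given instant lie in one component of $Y$. A given time is thus linked to at most $\ell$ components of $Y$, and these are confined. It follows that $\bigcap_jZ_j=\emptyset$. Since $\mu$ is finite on $[a_k,a_{k+1})$, one can fix $j$ with $\mu(Z_j)<\varepsilon/2$.

  Consider a component of $X_k\setminus(Z'\cup Z_j)$ that meets $A$, and hence lies in $A$. If it meets $Y_j$, then it is a component of $Y$, because the neighbors of $Y_j$ in $X_k\setminus X_{k+1}$ have been removed. Otherwise it lies in $[a_k,a_j)$. It is confined in both cases, which proves Claim~\ref{clm:rem}.

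  By the claim, $B=\bigcup_k\big(N_k\setminus[N_{k+1}]_{X_k}\big)$ is null, and so is $[B]_X$. A point of $N_k\setminus[B]_X$ is joined within $X_k$ to a point of $N_{k+1}\setminus[B]_X$. If $N_0\setminus[B]_X$ were nonempty, the concatenation of these finite paths would be a chain to $T$ in $X$. Therefore $N_0$ is null and $X$ is $0$-removable.

  Choose $Z\subset[a,T)$ containing $[a,T)\setminus X$, with $\mu(Z)\le1$, such that all components of $X\setminus Z$ are confined. Let $D_k$ be the union of those whose supremum lies in $[a_{k-1},a_k)$, and let $H_k=\bigcup_{t\in D_k}\Rd(t)$. These sets are Borel, by Lemma~\ref{lem:links} and the Lusin--Souslin theorem. The $H_k$ are disjoint because linked times of $X\setminus Z$ share a component.
\end{proof}

\subsection{Construction of Escaping Solutions}
\label{sec:escape}

\begin{lem}
  \label{lem:limit}
  Suppose that \eqref{eq:sys} is FC and does not have BRS. Then there are $t_0<T$, $R>0$, and solutions $x^k$ with initial time $t_0$, whose initial conditions and inputs $u^k$ are bounded by $R$, such that:
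  \begin{enumerate}[i)]
  \item $x^k$ converges, uniformly on compact subsets of $[t_0,T)$, to an unbounded locally Lipschitz function $\bar x$;
  \item $x^k(s)$ converges for every $s\in S\cap[t_0-\md,t_0)$.
  \end{enumerate}
\end{lem}
\begin{proof}
  Take solutions with data bounded by $R$ and with $\max_{[t_0,T^*]}|x^k|\to\infty$, for some $T^*$. For each integer $j>R$ and large $k$, let $t_j^k\le T^*$ be the first time at which $|x^k|=j$. Along a diagonal subsequence, $t_j^k\to t_j$ for all $j$, and ii) holds. On $[t_0,t_j^k]$, the function $x^k$ is Lipschitz with constant $L(j\vee T^*)$. Hence the $t_j$ increase strictly to some $T\le T^*$. The Arzel\`a--Ascoli theorem gives a further subsequence that converges locally uniformly on $[t_0,T)$, and its limit satisfies $|\bar x(t_j)|=j$.
\end{proof}

The last step of the next proof integrates backward from the escape time, leaving the initial value free. This idea comes from the infinite-time relaxation theorem of Ingalls, Sontag and Wang \cite{ISW}.

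\begin{prop}
  \label{prop:suff}
  Suppose that, at every $T>0$, the delays are separable and do not collapse. Then every FC system \eqref{eq:sys} has BRS. For systems without inputs, the hypothesis is needed only at those $T$ where the memory is not short.
\end{prop}
\begin{proof}
  Assume that the system is FC without BRS, and apply Lemma~\ref{lem:limit}. Extend $\bar x$ to $[t_0-\md,t_0)$ by $\lim_kx^k$ on $S$ and by zero elsewhere. A solution that escapes at $T$ will be found, contradicting FC.

  Suppose first that there are no inputs and the memory is short at $T$. Choose $a\in(t_0,T)$ with $\Rd(t)\subset(t_0,T)$ for almost all $t\in(a,T)$. For such $t$, every $h_i(t)$ lies in $S\cup(t_0,T)$, so $x^k(h(t))\to\bar x(h(t))$. By dominated convergence, $\bar x$ is itself a solution with initial time $a$.

  Suppose next that the delays are separable and do not collapse at $T$. Choose $a\in(t_0,T)\setminus S$ such that, for almost all $t\in(a,T)$ and each $i$, either $h_i(t)=t$ or $h_i(t)\le a$. With initial time $a$, initial condition $\psi$ and input $u$, system~\eqref{eq:sys} reduces on $[a,T)$ to $\dot x=F_{\psi,u}(t,x)$, where
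  \begin{align*}
    F_{\psi,u}(t,\xi)=f(t,\xi,v,u(t)),\qquad
    v_i=\begin{cases}\xi&\text{if }h_i(t)>a,\\ \psi(h_i(t))&\text{if }h_i(t)\le a.\end{cases}
  \end{align*}
  Since $a\notin S$, the value $\psi(a)$ affects $F_{\psi,u}$ only for a null set of times. It is therefore enough to find bounded Borel $\psi$ and $u$ for which this ordinary differential equation has an unbounded solution on $[a,T)$, with any initial value.

  On $[a-\md,a]$, let $\psi^k$ equal $\bar x$ on $S$ and $x^k$ elsewhere. All $\psi^k$ and $u^k$ are bounded by some $R'$. Choose a nondecreasing $\Lambda:[a,T)\to[1,\infty)$ that bounds $|\dot{\bar x}|$ almost everywhere and such that, whenever $\psi$ and $u$ are bounded by $R'$, the map $F_{\psi,u}(t,\cdot)$ is bounded by $\Lambda(t)$ and $\Lambda(t)$-Lipschitz on the closed unit ball around $\bar x(t)$. Define
  \begin{align*}
    \rho(t)=\exp\Big(-2\int_a^t\Lambda\,ds\Big),\qquad
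    d^k(t)=F_{\psi^k,u^k}(t,\bar x(t))-\dot{\bar x}(t).
  \end{align*}
  On compact subintervals of $[a,T)$, the difference $F_{\psi^k,u^k}(t,\bar x(t))-\dot x^k(t)$ tends to zero boundedly and almost everywhere, and $\dot x^k\wto\dot{\bar x}$. Thus $d^k\wto0$ on such intervals. If $D\subset[a,T)$ is Borel with $\sup D<T$, the equi-Lipschitz functions $t\mapsto\int_{D\cap[t,T)}d^k\,ds$ consequently tend to zero uniformly.

  Take $Z$, $D_k$ and $H_k$ from Definition~\ref{def:sep} with $W=8\Lambda/\rho$. Since $\rho$ is positive and decreasing and $\sup D_k<T$, there are indices $j_k$ such that
  \begin{align}
    \label{eq:small}
    \Big|\int_{D_k\cap[t,T)}d^{j_k}\,ds\Big|\le2^{-k-2}\rho(t)\qquad\text{for all }t\in[a,T).
  \end{align}
  Let $\psi=\psi^{j_k}$ on $H_k\cap[a-\md,a]$ and $u=u^{j_k}$ on $D_k$, and let $\psi=\psi^1$ and $u=u^1$ elsewhere. Write $F=F_{\psi,u}$ and $d(t)=F(t,\bar x(t))-\dot{\bar x}(t)$. All $\psi^j$ agree on $S$, so $d=d^{j_k}$ almost everywhere on $D_k$. Moreover $|d|\le2\Lambda=W\rho/4$ almost everywhere. By \eqref{eq:small},
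  \begin{align*}
    \Delta(t):=-\int_{Z\cap[t,T)}d\,ds-\sum_{k}\int_{D_k\cap[t,T)}d\,ds
  \end{align*}
  is well defined and satisfies $|\Delta|\le\rho/2$. It is a primitive of $d$, because $d$ is locally essentially bounded.

  The continuous functions $y:[a,T)\to\R^n$ with $|y|\le\rho$ form a complete metric space under the distance $\sup|y-y'|/\rho$. Consider the map that sends $y$ to
  \begin{align*}
    t\mapsto\Delta(t)-\int_t^T\big[F(s,\bar x(s)+y(s))-F(s,\bar x(s))\big]\,ds .
  \end{align*}
  Since $\rho\le1$ and $\int_t^T\Lambda\rho\,ds\le\rho(t)/2$, this map preserves the space and is a contraction with constant $1/2$. If $y$ is its fixed point, then $x=\bar x+y$ satisfies $\dot x=F(t,x)$ and $|x-\bar x|\le1$. Hence $x$ is the required unbounded solution.
\end{proof}

\subsection{Systems with Unbounded Reachability Sets}
\label{sec:counter}

Let $0\le a<T$. By a \emph{counterexample on $[a,T)$} is meant a function $f$ satisfying Assumption~\ref{as:f} and vanishing for $t\notin[a,T)$, such that \eqref{eq:sys} does not have BRS, while the system with right-hand side $\lambda f$ is FC for every $\lambda\in[0,1]$. The factor $\lambda$ is needed only for Corollary~\ref{cor:gas}. To verify FC, it suffices to take $\lambda>0$ and show that solutions with $t_0\in[a,T)$ are bounded on $[t_0,T)$.

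Both constructions below contain the scalar equation
\begin{align}
  \label{eq:det}
  \dot z=\lambda z|z|\big(2-(T-t)|z|-\omega(|z|)\,e(t)\big),\qquad t\in[a,T).
\end{align}
Here $e\ge0$ is a locally bounded Borel signal and $\omega:\R_{\ge0}\to\R_{\ge0}$ is nondecreasing and locally Lipschitz. Put $\Omega(t)=\omega\big(1/(2(T-t))\big)$. Any given locally bounded function on $[a,T)$ is dominated by $\Omega$ for a suitable $\omega$.

\begin{lem}
  \label{lem:det}
  Let $\lambda\in(0,1]$ and let $z$ solve \eqref{eq:det} from $t_0\in[a,T)$.
  \begin{enumerate}[i)]
  \item\label{it:bound} As long as $z$ is defined, $|z(t)|\le|z(t_0)|\vee\frac{2}{T-t}$.
  \item\label{it:esc} If $z$ is unbounded on $[t_0,T)$, then $\omega(|z(t)|)\ge\Omega(t)$ on this interval and $\int_{t_0}^T\Omega e\,dt<\infty$.
  \item\label{it:conv} Let $\lambda=1$, $t_0=a$ and $z(a)=1/(T-a)$. If $e$ runs through a sequence that tends to zero in $L^1$ on compact subintervals of $[a,T)$, then $z(t)\to1/(T-t)$ for each $t\in[a,T)$.
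  \end{enumerate}
\end{lem}
\begin{proof}
  Item~\ref{it:bound}) holds because $|z|$ decreases when it exceeds $2/(T-t)$. An unbounded $z$ never vanishes, and $r=1/|z|$ satisfies $\dot r\ge\lambda(-2+\omega(|z|)e)$. Integrating up to times that tend to $T$ and at which $r$ tends to zero gives
  \begin{align*}
    r(t)+\lambda\int_t^T\omega(|z|)e\,ds\le2\lambda(T-t),
  \end{align*}
  which implies~\ref{it:esc}). Finally, $1/(T-t)$ solves \eqref{eq:det} for $\lambda=1$ and $e=0$, so~\ref{it:conv}) follows from~\ref{it:bound}) and Gronwall's inequality.
\end{proof}

The first construction combines the obstruction to exact relaxation in the example of \cite{ISW} with a standard observation of oscillation theory \cite{GL}: strong delayed feedback prevents a monotone approach to zero.

\begin{prop}
  \label{prop:collapse}
  Let the delays collapse at $T$. For all $a<T$ close enough to $T$, there is a counterexample on $[a,T)$ with $n=3$ and $m=1$. If the memory is not short at $T$, there is also one with $n=4$ and $m=0$.
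\end{prop}
\begin{proof}
  A Borel set $G\subset[a,T)$, of positive measure in every left neighborhood of $T$, and a scalar signal $\sigma$ are chosen first. With an input, take $G=[a,T)$ and $\sigma=u$. If the memory is not short at $T$ and $a$ is close to $T$, there is an index $j$ for which
  \begin{align*}
    G=\{t\in[a,T):h_j(t)<a,\ h_j(t)\notin S\}
  \end{align*}
  has the required property. In this case add a state $w$ with $\dot w=0$, and take $\sigma(t)=w(h_j(t))$.

  Let $a<a_1<a_2<\cdots$ tend to $T$. By collapse, there are an index $i$ and rational numbers $c_k\in(a_k,T)$ such that all the sets $E_k=\{t\in(c_k,T):a_k<h_i(t)<c_k\}$ have positive measure. Since $c_k\to T$, one can choose $\omega$ so that $\Omega(t)\ge1/(T-t)$ on $[a,T)$ and $\Omega\ge k/|E_k|$ on each $E_k$. On $[a,T)$, the system consists of \eqref{eq:det} with $e=|p|$ and
  \begin{align*}
    \dot q=\lambda\one_G\,\sigma,\qquad
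    \dot p=\lambda\big(\omega(|z|)\,|p(h_i(t))|+|q|+\one_G\,|1-\sigma^2|\big).
  \end{align*}

  Consider a solution with $t_0\in[a,T)$ and $\lambda>0$. Both $\sigma$ and $q$ are bounded. By Lemma~\ref{lem:det}\ref{it:bound}) and Gronwall's inequality, the solution exists on $[t_0,T)$, and it is bounded if $z$ is. Suppose that $z$ is unbounded. Then $|p|/(T-t)$ is integrable, by Lemma~\ref{lem:det}\ref{it:esc}). As $p$ is nondecreasing on $[t_0,T)$, it is nonpositive there and tends to zero. Take $k$ with $a_k>t_0$ and $\lambda k>1$. For $t\in E_k$ one has $|p(h_i(t))|\ge|p(c_k)|$, whence
  \begin{align*}
    |p(c_k)|=\int_{c_k}^T\dot p\,dt\ge\lambda\int_{E_k}\Omega(t)\,|p(h_i(t))|\,dt\ge\lambda k\,|p(c_k)| .
  \end{align*}
  Thus $p=0$ on $[c_k,T)$. The equation for $p$ then gives $q=0$ on $[c_k,T)$ and $\sigma^2=1$ almost everywhere on $G\cap[c_k,T)$. This contradicts the equation for $q$, and FC follows.

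  Now let $\lambda=1$ and $t_0=a$, with constant initial conditions $p=q=0$ and $z=1/(T-a)$. With an input, let $u$ run through a Rademacher sequence on $[a,T)$. Without an input, let the initial condition of $w$ run through a Rademacher sequence for the image $\nu$ under $h_j$ of Lebesgue measure on $G$. This measure is atomless because $h_j$ avoids $S$ on $G$, and the image of $g\,dt$ is absolutely continuous with respect to $\nu$ for every $g\in L^1(G)$. In both cases, therefore, $\sigma^2=1$ on $G$ and $\one_G\,\sigma\wto0$. Hence $q\to0$ uniformly. By Lemma~\ref{lem:det}\ref{it:bound}) and Gronwall's inequality, $p\to0$ locally uniformly on $[a,T)$. Lemma~\ref{lem:det}\ref{it:conv}) shows that \eqref{eq:brs} fails.
\end{proof}

\begin{prop}
  \label{prop:echo}
  Let Assumption~\ref{as:h} hold, and let the delays echo and not collapse at $T$. For all $a<T$ close enough to $T$, there is a counterexample on $[a,T)$ with $n=3$ and $m=0$.
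\end{prop}

The proof, in Appendix~\ref{app:echo}, extends Example~\ref{exa:cross}. The system passes a sign along each chain. An escape requires the signs to be transmitted almost faithfully and also to oscillate ever faster, and these demands are incompatible. The main difficulty is that infinitely many chains may scan the same instant.

\subsection{Bounded Reachability Sets}
\label{sec:brs}

The main result can now be stated. The delays are fixed, and ``every system'' refers to all dimensions and all $f$ satisfying Assumption~\ref{as:f}.

\begin{thm}
  \label{thm:main}
  Let the delays satisfy Assumption~\ref{as:h}.
  \begin{enumerate}[i)]
  \item\label{it:with} Every FC system \eqref{eq:sys} has BRS if and only if there is no critical time.
  \item\label{it:without} Every FC system \eqref{eq:sys} without inputs has BRS if and only if the memory is short at every critical time.
  \end{enumerate}
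  When either condition fails, there is an FC system of the corresponding type, with $n\le4$, for which \eqref{eq:brs} fails even over continuous initial conditions.
\end{thm}
\begin{proof}
  At a time that is not critical, the delays do not collapse, and they are separable by Proposition~\ref{prop:sep}. Both conditions are therefore sufficient, by Proposition~\ref{prop:suff}. Conversely, let $T$ be critical. If the delays do not collapse at $T$, Proposition~\ref{prop:echo} gives a counterexample without inputs. If they do, Proposition~\ref{prop:collapse} gives one with an input, and one without inputs when the memory is not short at $T$. The last assertion follows from Proposition~\ref{prop:cont}.
\end{proof}

Put $\tau_0=0$ and $h_0(t)=t$. Two of the functions $\tau_0,\ldots,\tau_\ell$ \emph{merge} at $T>0$ if they are equal at $T$ and different throughout some interval $(a,T)$.

\begin{cor}
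  \label{cor:merge}
  Let each $\tau_i$ be locally absolutely continuous, with $\dot\tau_i<1$ almost everywhere. Every FC system \eqref{eq:sys} has BRS if and only if no two of $\tau_0,\tau_1,\ldots,\tau_\ell$ ever merge. Every FC system without inputs has BRS if and only if all the delays vanish at each time where two of these functions merge.
\end{cor}
\begin{proof}
  Each $h_i$ is strictly increasing, and both $h_i$ and its inverse preserve null sets. So Assumption~\ref{as:h} holds and $S=\emptyset$. The memory is short at $T$ exactly when all delays vanish at $T$, which is a closed condition. It thus suffices to show that merging times are critical and that critical times lie in the closure of the set of merging times.

  Let $\tau_i$ and $\tau_j$ merge at $T$. If their common value is zero, the delays collapse at $T$. Otherwise one may assume that $h_i(t)<h_j(t)<t$ on some $(a,T)$. On this interval, $\gamma=h_i^{-1}\circ h_j$ is continuous and satisfies $t<\gamma(t)<T$. Every forward orbit of $\gamma$ is then a chain to $T$, and almost every orbit avoids a given null set. So the delays echo at $T$.

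  If some interval $(b,T]$ contains no merging time, any two of $\tau_0,\ldots,\tau_\ell$ that agree at $T$ agree on $(b,T]$. For $a$ close to $T$, any two of the restrictions of $h_0,\ldots,h_\ell$ to $[a,T]$ thus coincide or have disjoint ranges. There is then no collapse at $T$, and distinct times in $[a,T)$ are never linked. Hence $T$ is not critical.
\end{proof}

For one continuous delay, Assumption~\ref{as:h} is unnecessary.

\begin{cor}
  \label{cor:one}
  Let $\ell=1$ and let $\tau_1$ be continuous. Then every FC system without inputs has BRS. Every FC system with inputs has BRS if and only if $\tau_1$ never returns to zero after being positive.
\end{cor}
\begin{proof}
  The delays are separable at every $T$. To see this, take the sets $\{s:2^{-k}<|s-h_1(T)|\le2^{1-k}\}$, $k\in\mathbb Z$, as the $H_k$, and their preimages in $[a,T)$ as the $D_k$. The remaining times, where $h_1(t)=h_1(T)$, either form a null set or scan nothing. In the second case they can be split into further sets $D_k$ with empty $H_k$.

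  Collapse at $T$ requires that $\tau_1(T)=0$ and that $\tau_1$ be positive somewhere before $T$. The memory is then short at $T$, and Proposition~\ref{prop:suff} gives both positive assertions. Conversely, the delay collapses at the first zero that follows a positive value, so Proposition~\ref{prop:collapse} applies.
\end{proof}

\begin{rem}
  Constant delays never merge. Corollary~\ref{cor:merge} therefore extends the equivalence between FC and BRS of \cite{BCMW} to time-varying $f$. For purely discrete delays, it also removes the weak-* continuity hypothesis from the equivalence in \cite{HM} and allows inputs. Sample-and-hold delays, for which $h_i$ is piecewise constant with finitely many jumps on bounded intervals, can be added to any collection of delays without creating critical times. \mex
\end{rem}

Consider next systems without inputs such that $f(t,0,0)=0$. Such a system is globally asymptotically stable (GAS) if it is FC, all its solutions tend to zero, and the zero solution is Lyapunov stable in the norm $\|\cdot\|_\infty$ for each initial time. It is uniformly so (UGAS) if, for some $\beta$ of class $\mathcal{KL}$, all solutions satisfy $|x(t)|\le\beta(\|\phi\|_\infty,t-t_0)$ for $t\ge t_0$. The following is proved in Appendix~\ref{app:gas}.

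\begin{cor}
  \label{cor:gas}
  Let the delays be $\Pi$-periodic and satisfy Assumption~\ref{as:h}. Every GAS system without inputs whose function $f$ is $\Pi$-periodic in $t$ is UGAS if and only if the memory is short at every critical time.
\end{cor}

\subsection{Time-invariant Dynamics and Uncertain Delays}
\label{sec:ti}

In the preceding counterexamples, $f$ depends on $t$. This dependence can be avoided when a continuous delay returns to zero.

\begin{prop}
  \label{prop:ti}
  Let $\tau:\R_{\ge0}\to[0,\md]$ be continuous, positive on some $[b,T)$, and zero at $T$. There is a time-invariant $f$, with $n=3$ and $\ell=m=1$, such that \eqref{eq:sys} is FC for every Borel delay with values in $[0,\md]$ and does not have BRS for the delay $\tau$.
\end{prop}
\begin{proof}
  Let $h(t)=t-\tau(t)$, and choose $a\in(b,T)$ with $h\ge b$ on $[a,T)$. For each $s<T$, the set $\{t\in[a,T):h(t)\le s\}$ is compact. Hence there is a smooth $\bar z:[b,T)\to\R$, with positive derivative, such that $\dot{\bar z}(s)\ge2/\tau(t)$ whenever $t\in[a,T)$ and $h(t)\le s$. It satisfies $\bar z(t)\ge\bar z(h(t))+2$ on $[a,T)$, and so tends to infinity. By the same compactness, there is a locally Lipschitz $\eta:\R\to\R$ with $\eta(\bar z(h(t)))\ge\bar z(t)+1$ on $[a,T)$. Take a locally Lipschitz $\Gamma:\R\to(0,\infty)$ with $\Gamma(\bar z)=\dot{\bar z}$. Denoting delayed values by $z_h$ and $p_h$, define
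  \begin{gather*}
    \dot z=\alpha,\qquad \dot p=2\alpha|p_h|+|q|+|1-u^2|,\qquad \dot q=u,\\
    \alpha=\Gamma(z)\,\sat(z-z_h-1)\,\sat(\eta(z_h)-z)\,\sat(1-|zp|).
  \end{gather*}

  For the delay $\tau$, start at time $a$ with $p=q=0$ and $z=\bar z$, extended as a constant to the left of $b$. Let $u$ run through a Rademacher sequence on $[a,T)$. Then $q\to0$ uniformly. For $q=0$ and $u^2=1$, the pair $(\bar z,0)$ solves the first two equations. By continuous dependence, $z\to\bar z$ locally uniformly on $[a,T)$, and BRS fails.

  For an arbitrary delay, suppose that a solution starting at $t_0$ escapes at $T'$. Both $z$ and $p$ are nondecreasing from $t_0$ on. If $z$ were bounded, so would be $\alpha$ and $p$. Hence $z\to\infty$, and the last factor of $\alpha$ forces $p$ to tend to zero from below. Choose $c<c'<T'$ with $z(c')=z(c)+1$, and with $z(c)$ larger than the supremum of $\eta$ over the initial values of $z$. At times in $[c,c']$ where $\alpha>0$, one has $\eta(z_h)>z(c)$ and $z_h<z(c)$. The delayed argument then lies in $(t_0,c)$, so $|p_h|\ge|p(c)|$. As $\int_c^{c'}\alpha\,dt=1$, this gives $|p(c)|\ge\int_c^{c'}\dot p\,dt\ge2|p(c)|$. Thus $p=0$ on $[c,T')$. Consequently $q=0$ and $u^2=1$ almost everywhere on this interval, contradicting $\dot q=u$.
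\end{proof}

\begin{thm}
  \label{thm:ti}
  Consider systems \eqref{eq:sys} with inputs and time-invariant $f$.
  \begin{enumerate}[i)]
  \item\label{it:given} Let the delays be continuous, positive at $t=0$ and pairwise distinct at some time, with every $h_i$ strictly increasing. Every such FC system has BRS if and only if no delay has a zero.
  \item\label{it:unc} Let $0\le\tau_-<\md$. Call $f$ admissible if solutions exist for all future times for all continuous initial conditions, all inputs and all Borel delays with values in $[\tau_-,\md]$. If $\tau_->0$, every admissible $f$ gives BRS, with a bound in \eqref{eq:brs} common to all these delays. If $\tau_-=0$, some admissible $f$ fails to give BRS for one fixed smooth delay.
  \end{enumerate}
\end{thm}
\begin{proof}
  The negative assertions follow from Proposition~\ref{prop:ti}. For the positive ones, following \cite{MH,BCMW}, it suffices to show that $\dot x=f(x,v,u)$, with free inputs $(v,u)$, is FC. This equation then has BRS \cite[Proposition~5.1]{LSW}. The method of steps turns this into a bound in \eqref{eq:brs} that depends on the delays only through a positive lower bound on $[0,T]$.

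  If the equation is not FC, time invariance provides bounded Borel $(v,u)$ and an initial value $\xi$ that cause an escape within any prescribed time $\delta>0$ from any prescribed initial time $t_0$. This escape is now reproduced by \eqref{eq:sys}.

  In case~\ref{it:given}), let $t_0$ be a time at which the delays are distinct. For small $\delta$, the $h_i$ map $[t_0,t_0+\delta]$ injectively onto disjoint subintervals of $[t_0-\md,t_0)$. Put $\phi=v_i\circ h_i^{-1}$ on these subintervals, $\phi(t_0)=\xi$, and $\phi=0$ elsewhere.

  In case~\ref{it:unc}), let $t_0=0$. Choose a nondegenerate compact interval $J\subset(-\md,-\tau_-)$, and $\delta$ such that $t-J\subset[\tau_-,\md]$ for $t\in[0,\delta]$. Using a space-filling curve, take a continuous $\phi$ with $\phi(0)=\xi$ that maps $J$ onto a cube containing the values of all $v_i$. On $[0,\delta]$, put $h_i(t)=\min\{s\in J:\phi(s)=v_i(t)\}$, and let $\tau_i=\md$ afterwards. These delays are Borel, since the minimum is a lower semicontinuous function of $v_i(t)$, and $\phi(h_i(t))=v_i(t)$ on $[0,\delta]$.
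\end{proof}

\subsection{Discussion}

In \cite{HM}, BRS is obtained by showing that a limit of solutions is again a solution. This is false for general nonlinear dependence on delayed states or inputs. Proposition~\ref{prop:suff} shows instead that some other solution stays within unit distance of the limit up to the escape time. That solution uses later and later members of the approximating sequence as the escape time approaches. Echo and collapse are the two ways in which the delays can prevent this. An echo ties the late choices to the early ones, and a collapse allows the system to retain errors that no choice of the initial value cancels.

Theorem~\ref{thm:main} classifies delays, so a particular FC system may have BRS despite critical times. For instance, under the hypotheses of Theorem~\ref{thm:ti}\ref{it:given}), crossings of positive delays are harmless when $f$ is time invariant. The proof of Proposition~\ref{prop:suff} also restarts the system close to the escape time, from a possibly large initial condition. It therefore gives no analog of the result of \cite{HM} for a single initial time and a single ball of initial conditions.

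\section{Conclusions}
\label{sec:conclusions}

Among bounded discrete delays whose delayed arguments are piecewise injective or constant, those for which forward completeness always implies bounded reachability sets were characterized, with and without inputs. For absolutely continuous delays with derivative less than one, the answer depends only on the times at which delays merge or return to zero, and on their values there. In the periodic case, the condition for systems without inputs also governs the uniformity of global asymptotic stability. The classification is left open for several delays that violate Assumption~\ref{as:h}, and for combinations of nonconstant discrete delays with distributed ones.

\appendices
\section{Some Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:links}}
\label{app:links}

Up to a null set, split $[a,T)$ into countably many disjoint Borel sets $P$ of positive measure on which each $h_i$ is injective or constant. Put $P_i=\{t\in P:h_i(t)\in\Rd(t)\}$. If $h_i$ is constant on $P$, its value is held and $P_i$ is empty. So $h_i$ is injective on $P_i$ in all cases.

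Let $\nu$ be the sum of the images of Lebesgue measure on $[a,T)$ under $h_1,\ldots,h_\ell$. The image of Lebesgue measure on $P_i$ under $h_i$ has a Borel density $\varrho_{P,i}$ with respect to $\nu$. The set of $t\in P_i$ with $\varrho_{P,i}(h_i(t))=0$ is null. Delete all these sets from the union of the $P$, call the remainder $X$, and replace each $P_i$ by $P_i\cap X$. For every Borel $A\subset P_i$, injectivity gives
\begin{align*}
  |A|=\int_{h_i(A)}\varrho_{P,i}\,d\nu ,
\end{align*}
with a positive integrand. Hence $A$ is null if and only if $\nu(h_i(A))=0$. The maps $(h_{i'}|_{P'_{i'}})^{-1}\circ h_i|_{P_i}$, on their natural domains, are the required $\gamma_j$. \qed

\subsection{Proof of Proposition~\ref{prop:echo}}
\label{app:echo}

\textit{Selection of chains.} Since there is no collapse, for $a$ close to $T$ one has $\Rd(t)\subset[a-\md,a)$ for almost all $t\in[a,T)$. Take $X$ from Lemma~\ref{lem:links} so that this inclusion holds throughout $X$.

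The chains to $T$ contained in $X$ form a Borel subset of the space of real sequences. The set $A$ of their first terms is therefore Lebesgue measurable. Every chain to $T$ meets $A\cup([a,T)\setminus X)$, as is seen by considering its tails. Since the delays echo at $T$, it follows that $|A|>0$. The Jankov--von Neumann theorem, followed by the deletion of a null set, gives a Borel set $B$ with $|B|>0$ and Borel maps $\theta_k:B\to X$ such that $\theta_0(r)=r$ and $(\theta_k(r))_{k\ge0}$ is a chain to $T$ for each $r\in B$. For $k\ge1$, let
\begin{align*}
  s_k(r)=\min\big(\Rd(\theta_{k-1}(r))\cap\Rd(\theta_k(r))\big).
\end{align*}
The time $\theta_k(r)$ then scans both $s_k(r)$ and $s_{k+1}(r)$.

By Lemma~\ref{lem:links}, for each $k\ge1$ the set $B$ splits into countably many Borel sets, called $k$-pieces, on each of which:
\begin{itemize}
\item $\theta_k$ is a fixed composition of maps $\gamma_j$;
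\item $s_k=h_i\circ\theta_k$ and $s_{k+1}=h_{i'}\circ\theta_k$, with fixed indices $i$ and $i'$;
\item $s_k$ is injective.
\end{itemize}
On a $k$-piece $C$, the map $\theta_k$ is injective and carries Lebesgue measure to a measure with a Borel density $\varrho_{k,C}$. Label all pairs $(k,C)$ by distinct natural numbers, and let $c_k(r)$ be the label of the $k$-piece containing $r$. Then
\begin{align}
  \label{eq:inj}
  (k,r)\mapsto(c_k(r),s_k(r))\quad\text{is injective on }\N\times B .
\end{align}

By Egorov's theorem, shrink $B$ so that $\theta_k\to T$ uniformly. Then discard, for each $k$, a further subset of sufficiently small measure. In this way, keeping $|B|>0$, one may assume that for each $k$ there are finitely many $k$-pieces, their densities are bounded, and $J_k:=[\inf\theta_k,\sup\theta_k]\subset[a,T)$. Note that $\min J_k\to T$.

\textit{Definition of the system.} Different chains will use different digits of one real number, as in the usual embeddings into shift spaces. The map $(\epsilon_c)\mapsto\sum_c\epsilon_c3^{-c}$ is continuous and injective on the compact set $\{-1,1\}^\N$. So there are Lipschitz functions $\delta_c:\R\to[-1,1]$ with $\delta_c(\sum_j\epsilon_j3^{-j})=\epsilon_c$. For $v\in\R^\ell$ and $r$ in a $k$-piece with indices $i,i'$, define
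\begin{align*}
  b_k(r,v)=\delta_{c_k(r)}(v_i),\qquad b_k'(r,v)=\delta_{c_{k+1}(r)}(v_{i'}).
\end{align*}
For fixed $k$, these functions are Lipschitz in $v$ uniformly in $r$. Given a scalar function $w$, put $\beta_k(r)=\delta_{c_k(r)}(w(s_k(r)))$. At $v=w(h(\theta_k(r)))$ one has $b_k=\beta_k(r)$ and $b_k'=\beta_{k+1}(r)$.

For a bounded Borel function $\Psi$ on $B\times\R^\ell$, let
\begin{align*}
  \T_k\Psi(t,v)=\sum_C\varrho_{k,C}(t)\,\Psi\big((\theta_k|_C)^{-1}(t),v\big),
\end{align*}
where the sum runs over the $k$-pieces $C$ with $t\in\theta_k(C)$. This function vanishes for $t\notin J_k$. For every interval $J$ and Borel function $v(\cdot)$,
\begin{align}
  \label{eq:transfer}
  \int_J\T_k\Psi(t,v(t))\,dt=\int_{\theta_k^{-1}(J)}\Psi\big(r,v(\theta_k(r))\big)\,dr .
\end{align}

Choose $k_1<k_2<\cdots$ such that $J_{k_j}$ lies to the left of $J_{k_{j+1}}$, with a nonempty open gap $G_j$ between them. Let $O_1,O_2,\ldots$ list the intervals with rational endpoints, each infinitely often. Choose a decreasing sequence $\kappa_k>0$ so small that
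\begin{align*}
  U=\sum_k\kappa_k\T_k(1-b_kb_k'),\qquad V=\sum_j\kappa_{k_j}\T_{k_j}(\one_{O_j}b_{k_j})
\end{align*}
are bounded and Lipschitz in $v$, uniformly in $t$. Here $\one_{O_j}$ is a function of $r$, and every term of $U$ is nonnegative. Finally, choose $\omega$ such that
\begin{align}
  \label{eq:weights}
  \Omega\ge\frac1{\kappa_k}\ \text{ on each }J_k,\qquad \Omega\ge\frac1{\kappa_{k_{j+1}}|G_j|}\ \text{ on each }G_j .
\end{align}
This is possible because a compact subset of $[a,T)$ meets only finitely many of these intervals. On $[a,T)$, the system consists of \eqref{eq:det} together with
\begin{align*}
  \dot w=0,\qquad \dot q=\lambda V\big(t,w(h(t))\big),\qquad e(t)=U\big(t,w(h(t))\big)+|q(t)| .
\end{align*}

\textit{Forward completeness.} Let $t_0\in[a,T)$ and $\lambda>0$. The states $w$ and $q$ are bounded, and $z$ exists on $[t_0,T)$. Suppose that $z$ is unbounded, so that $\Omega e$ is integrable by Lemma~\ref{lem:det}\ref{it:esc}). For all large $k$, $J_k\subset(t_0,T)$ and $\beta_k$ is defined. By \eqref{eq:transfer} and \eqref{eq:weights},
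\begin{align*}
  \sum_{k\text{ large}}\int_B(1-\beta_k\beta_{k+1})\,dr<\infty .
\end{align*}
Since $|x-y|\le1-xy$ for $x,y\in[-1,1]$, the sequence $\beta_k$ converges in $L^1(B)$. Its limit $\beta$ satisfies $\beta^2=1$ almost everywhere.

For large $j$, the state $q$ has a constant value $q_j$ on $G_j$, and \eqref{eq:weights} gives $q_j/\kappa_{k_{j+1}}\to0$. By \eqref{eq:transfer},
\begin{align*}
  \lambda\Big|\int_{B\cap O_j}\beta_{k_j}\,dr\Big|=\frac{|q_j-q_{j-1}|}{\kappa_{k_j}}\le\frac{|q_j|}{\kappa_{k_{j+1}}}+\frac{|q_{j-1}|}{\kappa_{k_j}}\to0 .
\end{align*}
Hence $\int_{B\cap O}\beta\,dr=0$ for every interval $O$ with rational endpoints, and so $\beta=0$ almost everywhere. This contradicts $\beta^2=1$ and $|B|>0$.

\textit{Failure of BRS.} Let $\lambda=1$ and $t_0=a$. Given a Borel function $\beta:B\to\{-1,1\}$, put $\epsilon_c(s)=\beta(r)$ if $(c,s)=(c_k(r),s_k(r))$ for some $(k,r)$, and $\epsilon_c(s)=1$ otherwise. By \eqref{eq:inj} and the Lusin--Souslin theorem, these functions are well defined and Borel. Take the initial condition $w(s)=\sum_c\epsilon_c(s)3^{-c}$, $q=0$, $z=1/(T-a)$, which is bounded independently of $\beta$. Since $s_k(r)\in[a-\md,a)$, one has $\beta_k=\beta$ for all $k$. Thus $U(t,w(h(t)))=0$, and \eqref{eq:transfer} gives
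\begin{align*}
  q(t)=\sum_j\kappa_{k_j}\int_{B\cap O_j\cap\{\theta_{k_j}\le t\}}\beta\,dr ,
\end{align*}
a finite sum for each $t<T$. As $\beta$ runs through a Rademacher sequence on $B$, the signal $e=|q|$ tends to zero pointwise and boundedly on $[a,T)$. By Lemma~\ref{lem:det}\ref{it:conv}), \eqref{eq:brs} fails. \qed

\subsection{Proof of Corollary~\ref{cor:gas}}
\label{app:gas}

Suppose that the memory is short at every critical time and that the system is GAS. By Theorem~\ref{thm:main} it has BRS. The rest is a periodic version of the compactness argument in \cite{KPCW}. By periodicity, only $t_0\in[0,\Pi]$ need be considered. Fix a multiple $t^*\ge\Pi+\md$ of $\Pi$, and let $R>0$.

Solutions with $\|\phi\|_\infty\le R$ stay bounded by $R+1$ for a positive time independent of $t_0$. They can thus be restarted at one of finitely many initial times, and BRS bounds them on $[t_0,t^*]$ uniformly in $t_0$. Gronwall's inequality then gives $|x(t)|\le C(R)\|\phi\|_\infty$ on $[t_0,t^*]$. Together with stability at $t^*$, this yields uniform stability.

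By the Arzel\`a--Ascoli theorem, the restrictions of these solutions to $[t^*-\md,t^*]$ lie in a compact set $K$ of continuous functions. Given $\varepsilon>0$, take $\delta>0$ such that initial conditions of norm less than $\delta$, at any multiple of $\Pi$, generate solutions bounded by $\varepsilon$. The solution starting at $t^*$ from any element of $K$ has a history of norm less than $\delta$ at some multiple of $\Pi$. By continuous dependence, so do the solutions starting nearby. A finite cover of $K$ gives uniform attractivity, and BRS then gives uniform boundedness for all times. Uniform stability, attractivity and boundedness yield a $\mathcal{KL}$ estimate in the standard way.

Conversely, let $T$ be a critical time at which the memory is not short. Proposition~\ref{prop:collapse} or~\ref{prop:echo} provides a counterexample $f$ without inputs on some $[a,T)$ with $T-a<\Pi$. Repeat $f$ periodically on the translates of $[a,T)$ by integer multiples of $\Pi$, and add a scalar state $\zeta$. Define
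\begin{align*}
  (\dot x,\dot\zeta)=
  \begin{cases}
    \big(\sat(|\zeta|-1)\,f(t,x(t),x(h(t))),\,0\big)&\text{on these translates},\\
    (-x,-\zeta)&\text{elsewhere}.
  \end{cases}
\end{align*}
On each translate, $f$ is multiplied by a constant $\lambda\in[0,1]$. Since the delays are periodic, the system is FC. Along every solution, $|\zeta|\le1$ eventually. From then on, the norm of the state is nonincreasing and is reduced by a fixed factor in each period. The system is therefore GAS. For $\zeta(a)=2$ it reproduces the counterexample on $[a,T)$, so it does not have BRS and is not UGAS. \qed

\end{document}
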